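# Variance estimation in pseudo-expected estimating equations with singular imputation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-expected estimating equations (PEEE) estimator for missing data is known to be asymptotically normal, with a consistent closed-form variance estimator, when the fitted imputation parameter is asymptotically linear. This condition can fail for mixtures, neural networks, constrained models and misspecified nonlinear regressions. We remove it for real-analytic models. The proposed estimator combines three weighted PEEE fits, and its standard error combines three sandwich formulas computed with generalized inverses. The imputation parameter need not be identified, and at either stage the Hessian may be singular and the parameter may lie on a boundary. Whenever the scalar target is identified, the studentized estimator is asymptotically standard normal, unless the estimator equals the target with probability tending to one. The rate of convergence need not be known. In regular problems the estimator is asymptotically equivalent to ordinary PEEE. With a regular analysis model it is root-$n$ consistent under correct specification, and it is slower only where a local lower bound rules out the root-$n$ rate.

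*Keywords:* Extrapolation; Imputation; Loss of identifiability; Misspecification; Singular information.

## 1 Introduction

Flexible models for incomplete variables are attractive because they limit the bias caused by misspecification. Latent class models (Vermunt et al., 2008), mixtures of regressions and neural networks are examples. In such models many parameter values can give the same fit, and the information matrix can be singular. Standard errors for the subsequent analysis must nevertheless reflect the uncertainty in the fitted model.

For regular imputation models this problem is well understood. Robins and Wang (2000) gave a variance estimator for imputation estimators that tolerates misspecification and uncongeniality, and Yu et al. (2026) recently considered such estimators for predictive mean matching. For the PEEE approach of Wang et al. (2008), Bakoyannis et al. (2022, Theorem 2) proved asymptotic normality and the consistency of a closed-form variance estimator. Their condition C6 requires an asymptotically linear estimator of the imputation parameter. They also require interior parameters and an invertible derivative for the analysis model. Work on many nuisance parameters (Cattaneo et al., 2019; Lin et al., 2024) keeps nonsingularity assumptions.

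Without these assumptions normality is generally lost. Generalized inverses suffice for overparametrized models of locally constant rank (Shapiro, 1986). Boundaries and singular information, however, produce nonnormal limits and sometimes slower rates (Andrews, 1999; Rotnitzky et al., 2000; Watanabe, 2009). Section 4 gives a one-parameter imputation model for which the usual 95% PEEE interval has limiting coverage of 49%.

Several remedies exist. Ketz (2018) restores normality at a boundary when the Hessian is nonsingular. The numerical delta method (Hong and Li, 2018) requires a directionally differentiable target. Subsampling with an estimated rate (Bertail et al., 1999) assumes that a limit law exists and needs many refits. Split-sample confidence sets (Wasserman et al., 2020; Takatsu and Kuchibhotla, 2025) have uniform guarantees, but their projections on a scalar parameter are generally conservative.

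In this paper we show that, for analytic losses, a normal limit and a closed-form standard error can be obtained without any rank condition, growth condition or assumed limit law. To our knowledge the result is new even for complete-data M-estimators, which are a special case. We perturb the case weights in a random direction, by an amount slightly larger than the sampling error, and then extrapolate the perturbation away.

The construction draws on several earlier ideas. Generic perturbations are known to regularize tame optimization problems (Drusvyatskiy et al., 2016), and Cho and Russell (2024) used random perturbations for inference in linear programs. Perturbing and then extrapolating is the principle of SIMEX (Cook and Stefanski, 1994), and our extrapolation formula is that of Aitken (1926). The use of ideals of analytic functions in singular models follows Watanabe (2009). The main new step shows that the perturbed sample problem has exactly the solutions of one member of a fixed finite-dimensional family of population problems.

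## 2 Methods

### 2.1 Notation and Data

Let $X=(X^o,X^m)$, let $R$ indicate that $X^m$ is observed, and let $W=(X^o,A)$, where $A$ contains auxiliary variables. The records $D=(R,W,RX^m)$ are i.i.d. with law $P$, and we write $Pf=Ef(D)$.

The imputation model has parameter $\gamma\in\Gamma$ and is fitted with a loss $\ell_\gamma(D)$, such as $-R\log f_\gamma(X^m\mid W)$. The analysis model has parameter $\theta\in\Theta$ and complete-data loss $\rho_\theta(X)$, with estimating function $\psi_\theta=\nabla_\theta\rho_\theta$. Put
$$
\tilde\rho_{\theta,\gamma}(D)=R\rho_\theta(X)+(1-R)E[\rho_\theta(X)\mid W;\gamma],\qquad \tilde\psi_{\theta,\gamma}=\nabla_\theta\tilde\rho_{\theta,\gamma}.
$$
Thus $\tilde\psi$ is the PEEE estimating function.

A *population solution* is a pair $(\gamma,\theta)$ in which $\gamma$ minimizes $P\ell_\gamma$ and $\theta$ minimizes $P\tilde\rho_{\theta,\gamma}$ for that $\gamma$. The parameter of interest is a scalar $\beta=\chi(\theta)$, such as one regression coefficient. There may be many population solutions, but we assume that they share one value $\beta^*$. Under missingness at random (MAR) and a correctly specified likelihood, $\beta^*$ is the complete-data parameter. Otherwise it is the usual pseudo-true limit of PEEE.

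### 2.2 Extrapolated PEEE Approach

Suppose that there are $n+m$ records, where $m=\lceil(\log n)^2\rceil$. Set aside $m$ of them as *anchors* $D_1^\circ,\dots,D_m^\circ$. Draw independent standard uniform variables $U_{si}$, for $s=1,2$ and $i\ge0$, and define
$$
N_{si}=U_{s0}U_{si}/i^2,\qquad w_i=1+(-1)^i(\log n)^{-1/2},\qquad \tau_j=2^jn^{-1/2}\log n .
$$
For $j=0,1,2$, consider the criteria
$$
Q_{1j}(\gamma)=\frac1n\sum_{i=1}^n\ell_\gamma(D_i)+\tau_j\sum_{i=1}^mN_{1i}\,\ell_\gamma(D_i^\circ),
$$
$$
Q_{2j}(\theta,\gamma)=\frac1n\sum_{i=1}^nw_i\,\tilde\rho_{\theta,\gamma}(D_i)+\tau_j\sum_{i=1}^mN_{2i}\,\tilde\rho_{\theta,\gamma}(D_i^\circ).
$$
Let $\hat\gamma_j$ be any global minimizer of $Q_{1j}$, let $\hat\theta_j$ be any global minimizer of $Q_{2j}(\cdot,\hat\gamma_j)$, and put $y_j=\chi(\hat\theta_j)$. The proposed estimator is
$$
\hat\beta=\mathcal A(y_0,y_1,y_2)=\frac{y_0y_2-y_1^2}{y_0-2y_1+y_2}.
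$$
The anchors move the problem away from its singularities. They also create a bias proportional to an unknown power of $\tau_j$, which $\mathcal A$ removes. The weights $w_i$ matter only when the first-order contributions of the two stages cancel exactly.

The gradient of $\mathcal A$ is
$$
(\alpha_0,\alpha_1,\alpha_2)=\frac{\big((y_2-y_1)^2,\;-2(y_1-y_0)(y_2-y_1),\;(y_1-y_0)^2\big)}{(y_0-2y_1+y_2)^2}.
$$
If the denominator vanishes, we set $\hat\beta=y_0$ and $(\alpha_0,\alpha_1,\alpha_2)=(1,0,0)$.

Let $\hat\iota_{ij}$ be the derivative of $y_j$ at $\varepsilon=0$ when the factor $1/n$ of record $i$ is replaced by $1/n+\varepsilon$ in both criteria. The variance estimator is the infinitesimal jackknife
$$
\hat s^2=\frac1{n^2}\sum_{i=1}^n\Big(\sum_{j=0}^2\alpha_j\hat\iota_{ij}\Big)^2 .
$$

### 2.3 A Note on Computation

Each fit is an ordinary PEEE fit with case weights. At the $j$th fit, let
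$$
\hat H=\nabla_\gamma^2Q_{1j},\qquad \hat J=\nabla_\theta^2Q_{2j},\qquad \hat G=\partial^2Q_{2j}/\partial\theta\,\partial\gamma^T,\qquad \hat c=\nabla\chi(\hat\theta_j).
$$
Theorem 2 shows that, at interior fits,
$$
\hat\iota_{ij}=-\hat c^T\hat J^+\big\{w_i\tilde\psi_{\hat\theta_j,\hat\gamma_j}(D_i)+\hat G\hat\omega_i\big\},\qquad \hat\omega_i=-\hat H^+\nabla_\gamma\ell_{\hat\gamma_j}(D_i), \tag{1}
$$
where $+$ denotes the Moore–Penrose inverse. These are the influence values of Bakoyannis et al. (2022) with generalized inverses, so no resampling is needed.

Common constraints can be made interior by a singular reparametrization, which the theory allows. For instance, the constraint $|\gamma_k|\le1$ is handled by writing $\gamma_k=\sin u_k$ with $u_k\in[-\pi,\pi]$. Balls and simplices can be treated with spherical coordinates.

## 3 Asymptotic Properties and Variance Estimators

The conditions are listed in Appendix A. Condition C1 requires analytic losses with a square-integrable envelope. Condition C2 says that parameter values with identical losses are interchangeable, and C3 says that $\beta^*$ is well defined. Limits are conditional on the anchors and the uniform variables, and hold for almost every realization of them.

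**Theorem 1.** *Suppose that C1–C3 hold. With probability tending to one, the $y_j$ do not depend on the minimizers chosen and the derivatives $\hat\iota_{ij}$ exist. Moreover, one of the following holds.*

*(i) $\Pr(\hat\beta=\beta^*,\ \hat s=0)\to1$.*

*(ii) For some rational number $a>0$,*
$$
\frac{\hat\beta-\beta^*}{\hat s}\overset{d}\to N(0,1),\qquad \hat s=O_p\big\{n^{-a/2}(\log n)^{a-1}\big\}.
$$

*In particular, $\hat\beta$ is consistent, and the closed interval $\hat\beta\pm z_{1-\alpha/2}\hat s$ has asymptotic coverage at least $1-\alpha$, both conditionally and unconditionally.*

The proof is given in Appendix A.3. Case (i) arises, for example, when a strictly binding constraint fixes $\beta$. The case and the exponent $a$ may depend on the randomization, and the analyst needs to know neither.

**Theorem 2.** *Suppose that C1–C3 hold. With probability tending to one, formula (1) is exact at every interior fit for which $\hat c$ lies in the column space of $\hat J$ and $\hat G^T\hat J^+\hat c$ lies in the column space of $\hat H$. If C4 also holds, then with probability tending to one every interior fit meets both requirements.*

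The proof is given in Appendix A.4. The two requirements are analogues of estimability in a linear model and can be checked from the output. Condition C4 is the infinitesimal version of C2.

The next result describes the length of the interval. Its condition C5 says that the analysis model is regular, while the imputation model may be singular.

**Theorem 3.** *Suppose that C1–C3 hold.*

*(a) Suppose that the population solution is unique and interior, and that both population Hessians $H$ and $J$ are nonsingular. Let*
$$
\iota=-\nabla\chi^TJ^{-1}(\tilde\psi-GH^{-1}\nabla_\gamma\ell)
$$
*be the influence function of ordinary PEEE, where $G=P\,\partial\tilde\psi/\partial\gamma^T$, and suppose that $P\iota^2>0$. Then*
$$
\hat\beta-\beta^*=\frac1n\sum_{i=1}^n\iota(D_i)+o_p(n^{-1/2}),\qquad n\hat s^2\overset p\to P\iota^2 .
$$

*(b) Suppose that C5 holds, $\nabla\chi(\theta^*)\ne0$, and the components of $\tilde\psi_{\theta,\gamma}$ are linearly independent in $L_2(P)$ for every $(\theta,\gamma)$. Then case (ii) of Theorem 1 holds, so the asymptotic coverage is exactly $1-\alpha$.*

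*(c) Suppose that C5 and MAR hold, $\ell_\gamma=-R\log f_\gamma$ for a correctly specified model, $P(R=1\mid W)$ is bounded away from zero, and $\psi_\theta$ is uniformly bounded near $\theta^*$. Then $\hat\beta-\beta^*$ and $\hat s$ are $O_p(n^{-1/2})$.*

*(d) Suppose that C5 holds and that the exponent constructed in the proof of Theorem 1(ii) satisfies $a<1$. Then there are laws $P_n$ satisfying C1–C3, with $dP_n/dP=1+O(n^{-1/2})$ uniformly, whose targets differ from $\beta^*$ by exact order $n^{-a/2}$. No estimator has error $o_p(n^{-a/2})$ under both $P$ and $P_n$.*

The proof is given in Appendix A.5. By part (a), nothing is lost to first order in regular problems.

## 4 Examples

**Flexible imputation of a categorical covariate.** Consider logistic regression with bounded covariates, one of which is categorical and incomplete. Let its conditional probabilities be a finite mixture of multinomial logit models, or the softmax output of a neural network with an analytic activation. Let $W$ be bounded and let the parameters range over boxes. Then C1 holds.

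Suppose that $P(R=1,X^m=k\mid W)>0$ for every category $k$, and that the covariates of the complete cases have a nonsingular second-moment matrix. Then $\ell_\gamma$ determines all the fitted probabilities and $\tilde\rho_{\theta,\gamma}$ determines $\theta$. The same is true of directional derivatives, so C2 and C4 hold.

If the best-fitting probabilities are unique, as they are under correct specification, then strict convexity in $\theta$ gives C3. It also gives C5 when $\theta^*$ is interior. Theorem 3(b) then yields exact asymptotic coverage, however many components or hidden units are redundant.

**Failure of the usual interval.** Let $W$ be uniform on $\{1,2\}$. Let $Y$ be bounded, with positive conditional variances and conditional means $0$ and $1/2$. Suppose that $Y$ is observed completely at random with probability $1/2$. We estimate its mean after least squares imputation from the model $m_\gamma(1)=\gamma$, $m_\gamma(2)=\gamma^2$, with $\Gamma=\Theta=[-1,1]$.

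Here $P\ell_\gamma=\gamma^4/4+\text{const}$. Let $\bar Y_1$ be the mean of the observed outcomes with $W=1$. Up to a constant, four times the sample loss equals
$$
\{1+o_p(1)\}\gamma^4+O_p(n^{-1/2})\gamma^2-\{2+o_p(1)\}\bar Y_1\gamma .
$$
To first order, therefore, the ordinary fit has $\hat\gamma^3=\bar Y_1/2$ and $\hat\theta-\theta^*=\hat\gamma/4$, and its sandwich standard error is $\mathrm{sd}(\bar Y_1)/(24\hat\gamma^2)$. The usual Wald statistic is thus $3\bar Y_1/\mathrm{sd}(\bar Y_1)+o_p(1)$, with limit $N(0,9)$.

The nominal 95% interval covers $\theta^*$ with limiting probability $2\Phi(1.96/3)-1\approx0.49$. The proposed interval has limiting coverage $0.95$, with $a=1/3$.

## 5 Discussion

For analytic losses, closed-form Wald inference after PEEE does not require an identified, interior or asymptotically linear imputation parameter. Nor does it require a nonsingular analysis model. Taking $R\equiv1$ and $\ell\equiv0$ gives the same conclusion for complete-data M-estimators.

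The result has limitations. We assume more smoothness than Bakoyannis et al. (2022), and both stages must be global minimizers of a loss. Their theorem therefore covers some regular problems that ours does not. Condition C1 excludes ReLU networks and can fail for mixtures with unbounded outcomes.

Our limits, like theirs, are pointwise in $P$, and we do not claim uniform coverage near singular distributions. Regular estimators do not exist for nondifferentiable targets (Hirano and Porter, 2012). Finally, the relative errors in the proof decrease only logarithmically, and we have not studied finite-sample accuracy. The practical choice of the perturbation size remains open.

## Appendix A: Proofs

We use the following conditions. The implications in C2 and C4 are required at all parameter values.

- **C1.** The sets $\Gamma$ and $\Theta$ are compact and semialgebraic, and $\chi$ is real-analytic near $\Theta$. For some $\delta>0$, the functions $\ell$ and $\tilde\rho$ extend holomorphically to the complex $\delta$-neighborhoods of $\Gamma$ and $\Theta\times\Gamma$. The extensions are measurable in $D$, real at real arguments, and bounded by $M(D)$, where $PM^2<\infty$.
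- **C2.** If $\ell_\gamma=\ell_{\gamma'}$ a.s., then $\tilde\rho_{\theta,\gamma}=\tilde\rho_{\theta,\gamma'}$ a.s. If $\tilde\rho_{\theta,\gamma}=\tilde\rho_{\theta',\gamma}$ a.s., then $\chi(\theta)=\chi(\theta')$.
- **C3.** Every population solution has $\chi(\theta)=\beta^*$.
- **C4.** If $u^T\nabla_\gamma\ell_\gamma=0$ a.s., then $u^T\nabla_\gamma\tilde\rho_{\theta,\gamma}=0$ a.s. If $u^T\tilde\psi_{\theta,\gamma}=0$ a.s., then $u^T\nabla\chi(\theta)=0$.
- **C5.** All population solutions have the same $\theta=\theta^*$, which is interior, and $\nabla_\theta^2P\tilde\rho_{\theta,\gamma}$ is nonsingular at each of them.

We call a set or map *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the restrictions of analytic functions to compact semialgebraic sets. It is closed under Boolean operations, products and projections. We use three known facts; see van den Dries and Miller (1996) for the first two.

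- **S1 (definable choice).** A definable family of nonempty sets has a definable selection.
- **S2 (local sections).** Let $\mathcal M$ be a definable set of pairs $(t,z)$. There is a definable set $Z$ with empty interior such that through each $(t,z)\in\mathcal M$ with $t\notin Z$ passes a $C^1$ section of $\mathcal M$ defined near $t$. This follows from $C^1$ cell decomposition: take $Z$ to be the union of the nonopen base cells, and note that each cell is built from its base by successive graphs and bands.
- **S3 (Puiseux theorem with parameters).** Let $u$ be a bounded definable map on $(0,1)\times(0,1)^N$. For almost every $v$ there are an integer $q\ge1$ and a map $\zeta$, analytic near $(0,v)$, such that $u(\tau,v')=\zeta(\tau^{1/q},v')$ for small $\tau>0$ and $v'$ near $v$. This is the theorem of Pawłucki (1984), applied after an analytic cell decomposition.

### A.1 Two lemmas

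The first lemma is a form of Cartan's classical theorem on the closedness of analytic ideals. We write $C_b^3$ for the functions with bounded continuous derivatives up to order three.

**Lemma 1.** *Let $E$ be a real Hilbert space that is the closed span of $g_1,g_2,\dots$. Let $K\subset\mathbb R^d$ be compact. Let $h\mapsto h^\Delta$ map $E$ linearly into the holomorphic functions on a complex neighborhood of $K$ that are real at real points, continuously for locally uniform convergence. Then there are an integer $k$ and a bounded linear map $B:E\to C_b^3(\mathbb R^d;\mathbb R^k)$ such that $h^\Delta=\sum_{i\le k}B[h]_i\,g_i^\Delta$ on $K$.*

*Proof.* Fix $x\in K$. The ring of holomorphic germs at $x$ is Noetherian and local, with maximal ideal $\mathfrak m$. Hence the ideal $I$ generated by all the $g_i^\Delta$ is generated by the first $k_x$ of them.

Krull's intersection theorem gives $I=\bigcap_N(I+\mathfrak m^N)$. Membership in $I+\mathfrak m^N$ is a linear condition on finitely many Taylor coefficients, so it is preserved under limits. Thus $h^\Delta\in I$ for every $h\in E$.

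For large $N$, let $S_N$ consist of those $h$ for which $h^\Delta=\sum_{i\le k_x}b_ig_i^\Delta$ on the polydisc of radius $1/N$ about $x$, with holomorphic $b_i$ bounded by $N$. These sets are convex and symmetric, they cover $E$, and they are closed by Montel's theorem. By Baire's theorem, one of them contains a ball about zero.

On the corresponding polydisc, choose the holomorphic coefficient vector of least $L_2$ norm. It is the one orthogonal to the closed subspace $\{b:\sum b_ig_i^\Delta=0\}$, so it is a bounded linear function of $h$. Cauchy's estimates bound its derivatives on a smaller polydisc. Take real parts, cover $K$ by finitely many of the smaller polydiscs, and combine the representations with a smooth partition of unity. ∎

The second lemma replaces a nonlinear perturbation of a minimization problem by a linear one.

**Lemma 2.** *Let $f$ and the vector-valued function $\phi$ be $C^1$ near a compact set $K$. Suppose that*
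$$
e(x)-e(x')=B(x,x')^T\{\phi(x)-\phi(x')\}\qquad(x,x'\in K),
$$
*where $B$ is continuous and $\sup|B|<\varrho$. Let $\mathbb B$ be the closed ball with center $t$ and radius $\varrho$. Suppose that there is a $C^1$ selection $x(s)\in\arg\min_K(f+s^T\phi)$ near $\mathbb B$, and that $b(s)=B(x(s),x(s))$ is $\tfrac12$-Lipschitz on $\mathbb B$. Let $\hat t$ be the unique solution in $\mathbb B$ of $\hat t=t+b(\hat t)$.*

*Then $\phi$ equals $\phi(x(\hat t))$ at every minimizer of $f+t^T\phi+e$ and at every minimizer of $f+\hat t^T\phi$.*

*Proof.* Put $\mu(s)=\phi(x(s))$ and $V(s)=\min_K(f+s^T\phi)=f(x(s))+s^T\mu(s)$. The function $V$ is concave and differentiable. The value of $\phi$ at any minimizer is a supergradient of $V$, so it equals $\nabla V(s)$. This proves the last assertion. It also shows that $D\mu=\nabla^2V$ is symmetric and negative semidefinite.

Let $\hat x$ minimize $f+t^T\phi+e$, and let $s_0$ maximize $V(s)-s^T\phi(\hat x)$ over $\mathbb B$. Suppose that the gradient $g=\mu(s_0)-\phi(\hat x)$ is nonzero. Then $s_0=t+\varrho g/|g|$, and the optimality of $x(s_0)$ gives
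$$
(f+t^T\phi)(x(s_0))-(f+t^T\phi)(\hat x)\le-\varrho|g| .
$$
Since $e(x(s_0))-e(\hat x)<\varrho|g|$, this contradicts the optimality of $\hat x$. Hence $\mu(s_0)=\phi(\hat x)$. It follows that $e(x(s_0))=e(\hat x)$ and $f(x(s_0))\le f(\hat x)$. Therefore $s_0$ minimizes
$$
Q(s)=(f+t^T\phi+e)(x(s))=V(s)+(t-s)^T\mu(s)+e(x(s)).
$$

Differentiation gives $\nabla Q=D\mu\,\nu$, where $\nu(s)=t-s+b(s)$. Follow the flow $\dot s=\nu(s)$ from $s_0$. It stays in $\mathbb B$ because $|b|<\varrho$. It converges to $\hat t$ because $(s-\hat t)^T\nu(s)\le-|s-\hat t|^2/2$.

Along the flow, $\dot Q=\nu^TD\mu\,\nu\le0$. Since $Q$ starts at its minimum, $\nu^TD\mu\,\nu=0$ throughout. Semidefiniteness gives $D\mu\,\nu=0$, so $\mu$ is constant along the flow. Thus $\mu(\hat t)=\mu(s_0)=\phi(\hat x)$. ∎

### A.2 An expansion of the solution map

**Function spaces.** On each neighborhood in C1, consider the square-integrable holomorphic functions that are real at real points. They form a separable real Hilbert space whose norm controls every derivative on compact subsets. By C1, $\ell(D)$ and $\tilde\rho(D)$ are random elements of these spaces with finite second moments.

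Let $E_1$ and $E_2$ be the closed spans of their supports. A continuous linear functional vanishes on $E_1$ if and only if it vanishes at $\ell(D)$ a.s., and similarly for $E_2$. Put $E=E_1\times E_2$ and $F=(F_1,F_2)=(P\ell,P\tilde\rho)\in E$. For $h\in E$, define
$$
\mathrm{Sol}(h)=\{(\gamma,\theta):\gamma\in\arg\min_\Gamma h_1,\ \theta\in\arg\min_\Theta h_2(\cdot,\gamma)\}.
$$

**The randomization.** Regard the anchors as the start of an infinite i.i.d. sequence. Almost surely their losses form dense subsets of the two supports, and the running averages of their norms are bounded. Fix such a sequence. Then
$$
\xi=\Big(\sum_{i\ge1}N_{1i}\,\ell(D_i^\circ),\ \sum_{i\ge1}N_{2i}\,\tilde\rho(D_i^\circ)\Big)\in E,
$$
and summation by parts shows that the terms with $i>m$ have total norm $O(1/m)$.

Apply Lemma 1 to the differences $h_1(\gamma)-h_1(\gamma')$ and $h_2(\theta,\gamma)-h_2(\theta',\gamma)$, with a common $k$. Fix the $U_{si}$ for $i>k$, and put
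$$
\phi_1=\Big(\sum_{i>k}U_{1i}i^{-2}\ell(D_i^\circ),\ \ell(D_1^\circ),\dots,\ell(D_k^\circ)\Big)^T .
$$
Define $\phi_2$ in the same way from $U_{2i}$ and $\tilde\rho$. For $t=(t_1,t_2)$, write $t\cdot\phi=(t_1^T\phi_1,t_2^T\phi_2)$. Then $\xi=v\cdot\phi$, where $v_s=U_{s0}(1,U_{s1},\dots,U_{sk}/k^2)$.

The vector $v=(v_1,v_2)$ has a Lebesgue density on $(0,1)^{2k+2}$, so it suffices to treat almost every $v$. The phrase "almost every realization" refers to this iterated order of integration.

Giving the first component of each $\phi_s$ a zero coefficient, we obtain bounded linear maps $B_1,B_2$ into $C_b^3$ such that, for all $h\in E$,
$$
\begin{aligned}
h_1(\gamma)-h_1(\gamma')&=B_1[h_1](\gamma,\gamma')^T\{\phi_1(\gamma)-\phi_1(\gamma')\},\\
h_2(\theta,\gamma)-h_2(\theta',\gamma)&=B_2[h_2](\theta,\theta',\gamma)^T\{\phi_2(\theta,\gamma)-\phi_2(\theta',\gamma)\}.
\end{aligned}\tag{2}
$$
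By (2) and C2, the value $\phi_1(\gamma)$ determines $h_1(\gamma)$ and the function $h_2(\cdot,\gamma)$ on $\Theta$. For fixed $\gamma$, the value $\phi_2(\theta,\gamma)$ determines $h_2(\theta,\gamma)$ and $\chi(\theta)$.

**Proposition.** *For almost every $v$ there are an integer $q\ge1$, a rational $a>0$ and a $C^2$ function $\Lambda$ near $(0,0)\in\mathbb R\times E$ with the following properties. Either $\Lambda\equiv0$ or $\Lambda(0,0)\neq0$. For all sufficiently small $\tau>0$ and $e\in E$,*
$$
\chi(\theta)=\beta^*+\tau^a\Lambda(\tau^{1/q},e)\quad\text{for every }(\gamma,\theta)\in\mathrm{Sol}\{F+\tau(\xi+e)\}. \tag{3}
$$
*Moreover, for each $h\in E$, every such solution is the value at $\varepsilon=0$ of a $C^1$ curve with values in $\mathrm{Sol}\{F+\tau(\xi+e)+\varepsilon h\}$.*

*Proof.* *Step 1: linear perturbations.* The set $\mathcal M=\{(t,z):z\in\mathrm{Sol}(F+t\cdot\phi)\}$ is definable. Two applications of S1 give a definable selection $z(t)=(\gamma(t_1),\theta(t_1,t_2))$. Let $Z$ be as in S2, and apply S3 to $(z(\tau v'),1_Z(\tau v'))$.

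For almost every $v$, we obtain $z(\tau v')=\zeta(\tau^{1/q},v')$ with $\zeta=(\zeta_\gamma,\zeta_\theta)$ analytic on a box about $(0,v)$. The indicator is analytic there as well, hence constant. It equals zero because $Z$ has empty interior.

By continuity, $\zeta(0,v')$ is a population solution. By C3, the analytic function $\chi(\zeta_\theta(\sigma,v'))-\beta^*$ therefore vanishes at $\sigma=0$. It can be written as $\sigma^l\eta(\sigma,v')$, with $l\ge1$ and $\eta$ analytic, where either $\eta\equiv0$ or $\eta(0,\cdot)\not\equiv0$. In the latter case the zeros of $\eta(0,\cdot)$ form a null set. Countably many boxes cover almost all $v$, so in that case we may assume $\eta(0,v)\ne0$. Put $a=l/q$.

*Step 2: general perturbations.* Let $b[e](\gamma,\theta)=(B_1[e_1](\gamma,\gamma),B_2[e_2](\theta,\theta,\gamma))$. By the implicit function theorem, the equation
$$
\hat v=v+b[e]\{\zeta(\sigma,\hat v)\} \tag{4}
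$$
has a $C^2$ solution $\hat v(\sigma,e)$ near $(0,0)$, with $\hat v(0,0)=v$.

Fix $\varrho>0$ so small that the product of the closed balls of radius $\varrho$ about $v_1$ and $v_2$ lies inside the box. On this product the derivatives of $\zeta$ are bounded uniformly for small $\sigma$. Also, the $C^1$ norms of $B_s[e_s]$ are $O(\|e\|)$. The size and Lipschitz conditions of Lemma 2 thus hold for small $e$, uniformly in small $\tau=\sigma^q$.

Apply Lemma 2 first with $f=F_1/\tau$, $t=v_1$ and $x(s)=\gamma(\tau s)$. Its fixed point is $\hat v_1$, by (4). Every first-stage minimizer therefore has the same value of $\phi_1$ as $\bar\gamma=\gamma(\tau\hat v_1)$, and so gives the same second-stage criterion as $\bar\gamma$.

Apply the lemma again with $f=F_2(\cdot,\bar\gamma)/\tau$, $\phi=\phi_2(\cdot,\bar\gamma)$, $t=v_2$ and $x(s)=\theta(\tau\hat v_1,\tau s)$. Its fixed point is $\hat v_2$. Since all the criteria are constant on the level sets of $\phi_1$ and $\phi_2$, we obtain
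$$
\mathrm{Sol}\{F+\tau(\xi+e)\}=\mathrm{Sol}\{F+\tau\,\hat v(\tau^{1/q},e)\cdot\phi\}, \tag{5}
$$
and $\chi(\theta)$ is constant on this set. This proves (3) with $\Lambda(\sigma,e)=\eta(\sigma,\hat v(\sigma,e))$.

Finally, $\tau\hat v\notin Z$. Take the section in S2 through the given solution and compose it with $\varepsilon\mapsto\tau\hat v(\tau^{1/q},e+\varepsilon h/\tau)$. By (5), this is the required curve. ∎

### A.3 Proof of Theorem 1

Put $\lambda=1/\log n$, $h^{(i)}=(\ell(D_i),w_i\tilde\rho(D_i))$ and $\mathbb G_n=n^{-1/2}\sum_{i\le n}(h^{(i)}-F)$. Independence and C1 give $E\|\mathbb G_n\|^2=O(1)$. The pair of criteria for the $j$th fit is $F+\tau_j(\xi+e_j)$, where
$$
e_j=2^{-j}\lambda\mathbb G_n+O(\lambda^2).
$$
The remainder comes from the omitted anchors. The Proposition therefore applies with probability tending to one, and gives
$$
y_j=\beta^*+\tau_j^a\Lambda(\tau_j^{1/q},e_j),\qquad \hat\iota_{ij}=\tau_j^{a-1}D_e\Lambda(\tau_j^{1/q},e_j)\,h^{(i)}. \tag{6}
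$$
If $\Lambda\equiv0$, this is case (i). Otherwise let $\Lambda_0=\Lambda(0,0)\ne0$ and $L=D_e\Lambda(0,0)$.

*Properties of $L$.* Evaluate (3) at $(\tau,u\xi)$ and at $((1+u)\tau,0)$, and let $\tau\to0$. This gives $\Lambda(0,u\xi)=(1+u)^a\Lambda_0$ for small $u$. Hence $L\xi=a\Lambda_0\neq0$.

Dividing the first criterion by $1+\tau u$ does not change its minimizers. Hence
$$
\Lambda\big(\tau^{1/q},(uF_1,0)\big)=\Lambda\big(\tau^{1/q},(-\tau u\xi_1/(1+\tau u),0)\big).
$$
Letting $\tau\to0$ shows that $L(F_1,0)=0$. In the same way, $L(0,F_2)=0$.

It follows that $Lh^{(i)}=S_i+(-1)^i\lambda^{1/2}T_i$, where the pairs
$$
S_i=L(\ell(D_i),\tilde\rho(D_i)),\qquad T_i=L(0,\tilde\rho(D_i))
$$
are i.i.d., centered and square-integrable. They do not both vanish a.s., since otherwise $L=0$ on $E$.

Let $\sigma_n^2=ES_1^2$ if this is positive, and let $\sigma_n^2=\lambda ET_1^2$ otherwise. In both cases $\lambda=o(\sigma_n)$. Lindeberg's theorem and the law of large numbers give
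$$
L\mathbb G_n/\sigma_n\overset d\to N(0,1),\qquad \frac1{n\sigma_n^2}\sum_{i=1}^n(Lh^{(i)})^2\overset p\to1. \tag{7}
$$

*Extrapolation.* Put $r=2^a>1$. Since $\Lambda$ is $C^2$ and $\tau_j^{1/q}=O(\lambda^2)$, equation (6) yields
$$
(y_j-\beta^*)/\tau_0^a=r^j\Lambda_0+(r/2)^j\lambda L\mathbb G_n+O_p(\lambda^2).
$$
The map $\mathcal A$ commutes with common shifts and rescalings of its arguments. It is smooth near $\Lambda_0(1,r,r^2)$ and vanishes at that point, where its gradient is $(r^2,-2r,1)/(r-1)^2$. The inner product of this gradient with $(1,r/2,r^2/4)$ is $\kappa=r^2/\{4(r-1)^2\}>0$. Since $\tau_0\lambda=n^{-1/2}$,
$$
\hat\beta-\beta^*=\kappa\,\tau_0^{a-1}n^{-1/2}\{L\mathbb G_n+O_p(\lambda)\}. \tag{8}
$$

The vector $(\alpha_0,\alpha_1,\alpha_2)$ differs from that gradient by $O_p(\lambda)$, and $\|D_e\Lambda(\tau_j^{1/q},e_j)-L\|=O_p(\lambda)$. Thus (6) gives, uniformly in $i$,
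$$
\sum_j\alpha_j\hat\iota_{ij}=\kappa\,\tau_0^{a-1}\{Lh^{(i)}+O_p(\lambda)\|h^{(i)}\|\}.
$$
By (7) and $n^{-1}\sum\|h^{(i)}\|^2=O_p(1)$,
$$
\hat s=\kappa\,\tau_0^{a-1}n^{-1/2}\sigma_n\{1+o_p(1)\}. \tag{9}
$$
Equations (7)–(9) prove case (ii). The unconditional statements follow from Fatou's lemma, applied successively to $v$, the remaining uniform variables and the anchors. ∎

### A.4 Proof of Theorem 2

Work on the event where the Proposition applies, and consider an interior fit. For $h\in E$, take the curve of solutions through that fit. Both first-order conditions hold along the curve, and differentiating them gives
$$
\hat H\dot\gamma+\nabla_\gamma h_1=0,\qquad \hat J\dot\theta+\hat G\dot\gamma+\nabla_\theta h_2=0. \tag{10}
$$
Under the two column-space requirements,
$$
\hat c^T\dot\theta=-\hat c^T\hat J^+(\nabla_\theta h_2+\hat G\dot\gamma)=-\hat c^T\hat J^+(\nabla_\theta h_2-\hat G\hat H^+\nabla_\gamma h_1).
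$$
Taking $h=h^{(i)}$ proves (1).

Now assume C4. If $\hat Hu=0$, then (10) gives $u^T\nabla_\gamma h_1(\hat\gamma_j)=0$ for every $h_1\in E_1$. By C4, $u^T\nabla_\gamma h_2(\theta,\hat\gamma_j)=0$ for every $h_2\in E_2$ and $\theta\in\Theta$. Taking $h_2=Q_{2j}$ and differentiating in $\theta$ gives $\hat Gu=0$. As $\hat H$ is symmetric, the second requirement follows.

Next take $h_1=0$ in (10). Then $\hat H\dot\gamma=0$, so $\hat G\dot\gamma=0$. Hence $\nabla_\theta h_2$ lies in the column space of $\hat J$ for every $h_2\in E_2$. If $\hat Ju=0$, it follows that $u^T\tilde\psi_{\hat\theta_j,\hat\gamma_j}=0$ a.s., and C4 gives $u^T\hat c=0$. This is the first requirement. ∎

### A.5 Proof of Theorem 3

*Part (a).* By compactness and the implicit function theorem, the solution is unique and smooth in $h$ near $F$. Let $L_0$ be the derivative at $F$ of the resulting value of $\chi$. Then $L_0(\ell(D),\tilde\rho(D))=\iota(D)$, so $L_0\ne0$. By (3),
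$$
\tau^{a-1}\Lambda(\tau^{1/q},e)\to L_0(\xi+e)\quad\text{as }\tau\to0
$$
for all small $e$. This forces $\Lambda\not\equiv0$, $a=1$ and $L=L_0$. Hence $\kappa=1$, and (8) and (9) give the claim.

*A consequence of C5.* By compactness, the solutions for $h$ near $F$ are close to the set of population solutions. For such $h$ and $\gamma$, the function $h_2(\cdot,\gamma)$ is uniformly strongly convex on a fixed ball about $\theta^*$. Its minimizer is therefore unique and satisfies
$$
|\theta-\theta^*|\le C|\nabla_\theta h_2(\theta^*,\gamma)|. \tag{11}
$$
Moreover, changing $h_2$ by $O(\tau)$ changes this minimizer by $O(\tau)$.

*Part (b).* Take a solution for $F+\tau\xi$ with $\tau$ small, and let $J_\tau$ be its second-stage Hessian. Adding $\varepsilon\tilde\rho(D)$ to the second criterion changes $\chi(\theta)$ at the rate $-\nabla\chi^TJ_\tau^{-1}\tilde\psi_{\theta,\gamma}(D)$. This is nonzero with positive probability, so $\Lambda\not\equiv0$.

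*Preparation for (c) and (d).* We may assume $\Lambda_0\neq0$, since (c) is trivial otherwise. Consider bounded functions $g$ such that $M$ is bounded on $\{g\ne0\}$. The elements $P(g\ell)$ are dense in $E_1$, because a functional that annihilates all of them vanishes at $\ell(D)$ a.s. Choose $g$ so that $e=(P(g\ell)-\xi_1,0)$ is small and $\Lambda(0,e)\neq0$. By (3), the solutions for
$$
h^\tau=F+\tau\big(P(g\ell),\xi_2\big)
$$
have $|\chi(\theta)-\beta^*|$ of exact order $\tau^a$.

*Part (c).* Let $\gamma_0$ give the true conditional law, let $(\gamma,\theta)\in\mathrm{Sol}(h^\tau)$, and put $\Delta=\ell_\gamma-\ell_{\gamma_0}$. Optimality gives $P\Delta\le-\tau P(g\Delta)$. Under MAR, $P\exp(-\Delta)\le1$. Since $\Delta$ is uniformly bounded on $\{g\ne0\}$, there is a constant $c>0$ such that
$$
P\Delta\ge P\{\Delta+\exp(-\Delta)-1\}\ge c\,P(g^2\Delta^2).
$$
The Cauchy–Schwarz inequality now gives $P\Delta=O(\tau^2)$.

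The quantity $P\Delta$ is the expected conditional Kullback–Leibler divergence, weighted by $P(R=1\mid W)$. By Pinsker's inequality, the expected total variation distance between $f_\gamma$ and $f_{\gamma_0}$ is $O(\tau)$. Since $\psi_{\theta^*}$ is bounded and $P\tilde\psi_{\theta^*,\gamma_0}=0$, we obtain $P\tilde\psi_{\theta^*,\gamma}=O(\tau)$. By (11), $\theta-\theta^*=O(\tau)$. Thus $a\ge1$, and (8) and (9) give the claim.

*Part (d).* Take $\tau=n^{-1/2}$ and $dP_n\propto(1+\tau g)\,dP$. Up to a positive factor, the population criteria of $P_n$ agree with $h^\tau$ at the first stage and differ from it by $O(\tau)$ at the second.

For large $n$, the law $P_n$ is equivalent to $P$ with bounded density, so it satisfies C1 and C2. Its first-stage minimizers share one value of $\phi_1$, and its second-stage minimizer is unique, so it satisfies C3. Since $a<1$, its target differs from $\beta^*$ by exact order $\tau^a=n^{-a/2}$.

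The likelihood ratio of the $n+m$ records has second moment $\{1+O(1/n)\}^{n+m}=O(1)$, which implies contiguity. An estimator within $o_p(n^{-a/2})$ of $\beta^*$ under $P$ remains so under $P_n$. It therefore cannot be within $o_p(n^{-a/2})$ of the target of $P_n$. ∎
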